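# A counting proof of the underestimation bound for treeSeg

Claude

*Autonomous unpublished manuscript*

The `treeSeg` method of Behr, Ansari, Munk and Holmes (1) estimates how many nodes of a tree change the distribution of a response observed at the leaves. Their Theorem 2 states that the probability of underestimating this number is exponentially small in the sample size. Its proof is an induction with a case analysis of the relative positions of true and estimated nodes. This note replaces that argument by two applications of the pigeonhole principle. The proof uses no result of (1) and gives explicit constants.

## 1. Methods

Let $T$ be a rooted tree with leaves $1,\dots,n$. The leaves are ordered so that the set $\mathrm{Off}(v)$ of leaves below any node $v$ is an *interval*, that is, a set of consecutive integers. A *change-point* of a vector $p$ is an index $i$ with $p_i\ne p_{i+1}$. We write $\bar Y_J$ for the mean of the observations in an interval $J$, and $x_+=\max(x,0)$.

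**A. Model and main result.** We restate the setting in full, working from the Supplementary Information (SI) of (1) and from (2). A vector $p\in[0,1]^n$ has *active nodes* $v_1,\dots,v_k$ if

$$p=c_0+\sum_{j=1}^k c_j\,\mathbb 1_{\mathrm{Off}(v_j)}$$

for some real numbers $c_0,\dots,c_k$. The observations $Y_1,\dots,Y_n$ are independent Bernoulli variables with success probabilities $p_1,\dots,p_n$.

A candidate $\tilde p$ is tested by the multiscale likelihood ratio statistic

$$T_n(Y,\tilde p)=\max_J\Big\{\sqrt{2|J|\,\mathrm{KL}(\bar Y_J,\tilde p_J)}-\mathrm{pen}(|J|/n)\Big\},\qquad \mathrm{pen}(x)=\sqrt{2\log(e/x)}.$$

The maximum runs over the intervals $J$ on which $\tilde p$ has a constant value $\tilde p_J$, and $\mathrm{KL}(y,c)=y\log\frac yc+(1-y)\log\frac{1-y}{1-c}$. The estimate $\hat k(q)$ is the smallest number of active nodes of a candidate with $T_n(Y,\tilde p)\le q$. At level $\alpha$, `treeSeg` uses a threshold $q=q_{1-\alpha}$ determined by $\alpha$.

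For $\lambda,\delta\in(0,1]$, let $\mathcal S_{\lambda,\delta}$ be the set of vectors $p$ with some number $k=k(p)$ of active nodes such that

- a) $p$ takes $k+1$ distinct values, any two of which differ by at least $\delta$,
- b) each of these values is taken by at least $\lambda n$ leaves.

Condition a) combines the identifiability assumption of (1) with their minimal pairwise difference $\delta$ (see Figure S30 and Sections 1.C and 2.A.1 of their SI). Condition b) holds in particular when every constant segment of $p$ has length at least $\lambda n$. Together, a) and b) imply $k\le1/\lambda$.

*Theorem 1.* Let $\lambda,\delta\in(0,1]$ and $q\in\mathbb R$. For every $n$ and every tree with $n$ leaves,

$$\sup_{p\in\mathcal S_{\lambda,\delta}}\mathbf P\big(\hat k(q)<k(p)\big)\le C_1e^{-C_2n},$$

where $C_2=\lambda^2\delta^2/32$, $C_1=2e^{b^2/2}/C_2$ and $b=q+\mathrm{pen}(\lambda^2/4)$.

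For $q=q_{1-\alpha}$ the constants depend only on $\alpha,\lambda,\delta$, which gives Theorem 2 of (1).

**B. Proof of Theorem 1.** For totally ordered data, Frick, Munk and Sieling (2) count change-points. A candidate with too few of them is constant across some true jump, and the local tests detect this. On a tree, the number of change-points does not determine the number of active nodes. Behr et al. (SI, Section 1.C) therefore construct a test region for every change-point and for every pair of active nodes. They show by induction that a candidate with too few active nodes is constant on one of these regions, and then invoke the power argument of (2). We know of no other proof.

We count values instead. That $k$ shifts on a tree produce at most $k+1$ values is a standard fact in phylogenetics; see Bastide, Mariadassou and Robin (3, Proposition 3.4). It is reproved in Step 1 below. Step 3 is an elementary form of the power argument of (2). What is new is the observation that this count makes the test regions and the induction unnecessary.

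Two textbook inequalities are needed. The first is Pinsker's inequality, which follows here from $t(1-t)\le1/4$:

$$\mathrm{KL}(y,c)=\int_y^c\frac{t-y}{t(1-t)}\,dt\ \ge\ 2(y-c)^2. \qquad [1]$$

The second is Hoeffding's inequality (4, Theorem 2). If $Z_1,\dots,Z_m$ are independent and each takes values in an interval of length one, then

$$\mathbf P\Big(\sum_{i=1}^m(Z_i-EZ_i)\ge \tfrac12x\sqrt m\Big)\le e^{-x_+^2/2}\quad\text{for all }x\in\mathbb R. \qquad [2]$$

*Proof of Theorem 1.* Fix $p\in\mathcal S_{\lambda,\delta}$. We may assume $k=k(p)\ge1$. Put $m=\lceil\lambda n/(4k)\rceil$. If $\hat k(q)<k$, there is a candidate $\tilde p$ with at most $k-1$ active nodes and $T_n(Y,\tilde p)\le q$.

1. *The candidate misses a true value.* The active nodes of $\tilde p$ above a leaf $i$ form a chain. So $\tilde p_i$ is determined by the lowest of them, or by there being none, and $\tilde p$ takes at most $k$ values. By a), each of these is at distance less than $\delta/2$ from at most one of the $k+1$ values of $p$. Hence some value $\theta$ of $p$ satisfies $|\tilde p_i-\theta|\ge\delta/2$ for all $i$.

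2. *It does so on a long interval.* An active node creates at most two change-points. The change-points of $p$ and $\tilde p$ therefore cut $\{1,\dots,n\}$ into at most $4k$ intervals, on each of which both vectors are constant. The set $\{i:p_i=\theta\}$ is a union of such intervals and has at least $\lambda n$ elements. So it contains an interval $J$ of length $m$ on which $\tilde p$ is constant.

3. *This forces a large deviation.* From $T_n(Y,\tilde p)\le q$ and Eq. 1 we get $2\sqrt m\,|\bar Y_J-\tilde p_J|\le q+\mathrm{pen}(m/n)$. Since $|\tilde p_J-\theta|\ge\delta/2$, it follows that
$$2\sqrt m\,|\bar Y_J-\theta|\ \ge\ \delta\sqrt m-q-\mathrm{pen}(m/n)=:x .$$

Thus $\hat k(q)<k$ implies that $2\sqrt m\,|\bar Y_J-E\bar Y_J|\ge x$ for one of the at most $n$ intervals $J$ of length $m$. This event no longer involves $\tilde p$. Applying Eq. 2 to both tails and taking a union bound gives

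$$\mathbf P\big(\hat k(q)<k\big)\le 2n\,e^{-x_+^2/2}. \qquad [3]$$

It remains to read off the constants. As $k\le1/\lambda$, we have $m\ge\lambda^2n/4$, so $\lambda\delta\sqrt n/2\le x+b\le x_++|b|$. Squaring gives $x_+^2/2\ge2C_2n-b^2/2$. Inserting this and $n\le e^{C_2n}/C_2$ into Eq. 3 proves the theorem. □

**C. Extensions.** The proof does not require the tree to be binary, and it applies to any fixed ordering of the branches. It uses only the tests on intervals of length $m$. It therefore remains valid if $T_n$ omits the intervals shorter than $\lambda^2n/4$.

For Gaussian responses with known variance $\sigma^2$, the square root in $T_n$ equals $\sqrt{|J|}\,|\bar Y_J-\tilde p_J|/\sigma$, and the normal tail bound takes the place of Eq. 2. Theorem 1 then holds with $\delta/(2\sigma)$ in place of $\delta$ in the constants.

Since Eq. 3 holds for every $n$, the parameters may also vary with $n$. For bounded $k$ and $q$, the bound tends to zero as soon as $n\lambda\delta^2/\log n\to\infty$. This matches the condition for totally ordered data in (2).

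**D. Comparison with the exponent for totally ordered structures.** Theorem 2 of (1) leaves $C_2$ unspecified, so Theorem 1 already contains it. In the totally ordered case, however, the exponent is of order $\lambda\delta^2$ (2, Theorem 2.2), whereas ours is of order $\lambda^2\delta^2$. The extra factor $\lambda$ arises because Step 2 keeps only one interval. The following optional refinement keeps all of them.

*Theorem 2.* The bound of Theorem 1 holds for every $C_2\in(0,\lambda\delta^2/2)$, with a constant $C_1$ that depends only on $q,\lambda,\delta,C_2$.

*Proof of Theorem 2.* Take $\tilde p$ and $\theta$ as in Step 1, and let $A=\{i:p_i=\theta\}$. Put $s_i=\mathrm{sign}(\tilde p_i-\theta)$ for $i\in A$ and $s_i=0$ otherwise. The vector $s$ is constant on each of the at most $4k$ intervals $J$ of Step 2. On each of them, Eq. 1 and the bound $t\log(e/t)\le1$ for $t\in(0,1]$ give

$$\Big|\sum_{i\in J}(Y_i-\tilde p_i)\Big|\le\tfrac12\sqrt{|J|}\,\big(q+\mathrm{pen}(|J|/n)\big)\le\tfrac12\big(|q|+\sqrt2\big)\sqrt n .$$

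Let $b'=4(|q|+\sqrt2)\lambda^{-3/2}$. Summing over $J$, and using $k\le1/\lambda$ and $|A|\ge\lambda n$, we obtain

$$\sum_{i=1}^n s_i(Y_i-p_i)\ \ge\ \tfrac12\delta|A|-2k\big(|q|+\sqrt2\big)\sqrt n\ \ge\ \tfrac12\sqrt{|A|}\,\big(\delta\sqrt{\lambda n}-b'\big).$$

The vector $s$ has $|A|$ nonzero entries. It is specified by the right end-points of at most $4k$ intervals and a value in $\{-1,0,1\}$ for each, so there are at most $(3n)^{4/\lambda}$ possibilities. Applying Eq. 2 to each of them gives

$$\mathbf P\big(\hat k(q)<k\big)\le(3n)^{4/\lambda}\exp\Big(-\tfrac12\big(\delta\sqrt{\lambda n}-b'\big)_+^2\Big).$$

The logarithm of the right side is $-\lambda\delta^2n/2+O(\sqrt n)$, with an implied constant that depends only on $q,\lambda,\delta$. □

## 2. Example on the separation assumption

Step 1 uses that all values of $p$ are separated, whether or not they occur next to each other. The theorem itself needs this: it fails if $\delta$ only bounds the jumps between neighboring leaves.

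*Example 1.* Split the leaves into three consecutive clades $A,B,D$ of size $n/3$, where $B$ and $D$ are siblings. Let $p$ equal $0$ on $A$, $1$ on $B$ and $n^{-2}$ on $D$. This signal has two active nodes and three distinct values, and both of its jumps exceed $1/2$. With probability at least $1-1/(3n)$, the data are $Y=\mathbb 1_B$. The candidate $\tilde p=\mathbb 1_B$ has one active node and then satisfies $T_n(Y,\tilde p)<0$. Hence $\mathbf P(\hat k(q)<2)\to1$ for every $q\ge0$.
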